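# Lower bounds for exact quantum state preparation with one nondeterministic gate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hegeman, Lee and Laarman compute, in linear time up to complex arithmetic, a quantum circuit that exactly prepares the state of a weighted d-DNNF. We show that this fails once a single gate may be nondeterministic. In their machine model, finding a circuit that prepares the normalized sum of two weighted OBDDs, exactly and with certainty, takes $\Omega(s\log s)$ operations for inputs of size $s$ whose norm is not supplied. If the two variable orders may differ, polynomial time would imply $\mathsf{VNP}\subseteq\overline{\mathsf{VP}}$. If the gate adds probabilities instead of amplitudes, then one gate on $n$ variables gives, for almost all weights, a state whose exact preparation needs $\Omega(2^n/n)$ quantum gates.

## 1. Introduction

Hegeman, Lee and Laarman [10] turn any weighted d-DNNF $D$ into a quantum circuit with $O(|D|)$ gates that exactly prepares $\sum_x D(x)|x\rangle$. Their algorithm takes linear time, including the time to normalize $D$ [10, Sections 3 and 8]. It relies on determinism to compute norms and to erase certificates.

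We ask whether this hypothesis can be weakened, and consider the smallest weakening: only the output gate may have overlapping children. On the overlap, that gate can add amplitudes, add probabilities, or take a Boolean OR. We prove a lower bound for each reading.

The main tool is the fact that an exact preparation algorithm must in effect compute the norm of its input. This is not obvious, because the norm is never output and the circuit produced may be hard to simulate. We locate the norm among the algorithm's intermediate values by continuing its computation to complex weights at which the normalizing polynomial vanishes.

All our lower bounds concern exact preparation. Those on running time assume that the norm is not part of the input and that the circuit succeeds with certainty. Proposition 5 shows why such assumptions are needed.

**Structure of the paper.** Definitions are in Section 2, the results in Section 3, and an outline of the arguments in Section 4. Sections 5 to 9 contain the proofs, and Section 10 reviews earlier work. Appendix A gives complementary upper bounds.

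## 2. Definitions

### 2.1. Weighted DNNF

A *weighted DNNF* is a circuit with literals $x,\bar x$ as leaves, weighted $+$-gates, and $\times$-gates whose children have disjoint variables. A $+$-gate is *deterministic* if no assignment makes two of its summands nonzero. In a *weighted d-DNNF* all $+$-gates are deterministic. The size $|D|$ counts gates and wires.

A *weighted OBDD* is a weighted d-DNNF built from decision gates $w_0\bar x h_0+w_1xh_1$ that test variables in a fixed order. A summand or a factor $h_i$ may be absent.

We identify a circuit with its vector of values on all $n$ variables under consideration. For a weighted d-DNNF $f$ with real weights, $\|f\|^2$ is computed with $O(|f|)$ arithmetic operations: square the weights, set every literal to $1/2$, evaluate, and multiply by $2^n$.

### 2.2. Three states

For nonzero $D$ with positive weights, define unit vectors
$$A(D)\propto\sum_x D(x)|x\rangle,\qquad P(D)\propto\sum_x\sqrt{D(x)}\,|x\rangle,\qquad U(D)\propto\sum_{x:\,D(x)\ne0}|x\rangle .$$
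When $D$ is a weighted d-DNNF, [10] prepares all three in linear time. For $P(D)$ one takes square roots of the weights, and for $U(D)$ one sets them to 1.

Quantum circuits start from $|0\cdots0\rangle$ and use arbitrary one- and two-qubit gates. In the lower bounds they may use any number of ancillas and need not reset them.

### 2.3. Machine model

As in [10], complex registers support arithmetic, $|\cdot|$ and $\sqrt{\cdot}$ at unit cost. We also allow arbitrary constants. Registers influence the control flow only through sign tests on their real and imaginary parts.

Fix the shape of the input, so that only its real weights vary. Each complex operation amounts to $O(1)$ real operations and sign tests. The algorithm then becomes a *computation tree* over $\mathbb R$ with operations $+,-,\times,\div,\sqrt{\cdot}$. Each leaf names a circuit layout, and specifies the real and imaginary parts of each gate entry as a constant or a computed value. We bound the depth of this tree and charge nothing for the size of the quantum circuit.

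### 2.4. Border complexity and degree

The *border complexity* $\underline L(E)$ of a polynomial $E$ is the least $r$ such that $E$ is a coefficientwise limit of polynomials computed by division-free arithmetic circuits over $\mathbb C$ with $r$ gates. The inclusion $\mathsf{VNP}\subseteq\overline{\mathsf{VP}}$ says that $\underline L(\mathrm{per}_k)$ is polynomially bounded, where $\mathrm{per}_k$ is the $k\times k$ permanent.

The degree of a complex affine variety is the sum of the degrees of its irreducible components. We use two facts from [11]:

- $\deg(X\cap Y)\le\deg X\cdot\deg Y$ (Bézout's inequality).
- The closure of a linear image of $X$ has degree at most $\deg X$.

## 3. Main results

In the first two theorems the input is $D=f+tg$, where $f$ and $g$ are weighted OBDDs with positive weights and $t>0$. The norm of $D$ is not given. The output must be a circuit that prepares $A(D)$ exactly.

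**Theorem 1.** *Every algorithm for this task takes $\Omega(|D|\log|D|)$ operations in the worst case, even if $f$ and $g$ have the same variable order.*

**Theorem 2.**

*(a) If the task can be solved in polynomial time for arbitrary pairs of orders, then $\mathsf{VNP}\subseteq\overline{\mathsf{VP}}$.*

*(b) If it can be solved in time $O(|D|^{2-\gamma})$ for a common order, where $0<\gamma\le1$, then $\underline L(\mathrm{per}_k)\le 2^{(1-\gamma/2)k}\,\mathrm{poly}(k)$.*

The bound in (b) is exponentially below the cost of Ryser's formula. When probabilities are added, small circuits do not even exist.

**Theorem 3.** *Let $D=\theta_1x_1+\dots+\theta_nx_n$ with all $\theta_i>0$. Every circuit that prepares $P(D)$ exactly, even with postselection, has*

- *$\Omega(2^n/n)$ gates if the $\theta_i$ are algebraically independent over $\mathbb Q$, which holds for almost all weights;*
- *$\Omega(2^n/n^2)$ gates if $\theta_i=2^{i-1}$.*

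Every $n$-qubit state can be prepared with $O(2^n)$ gates [18], so the first bound is optimal up to a factor $n$.

For unweighted inputs we use Turing machines. Call a circuit *explicit* if each gate entry comes with a nonzero integer polynomial, written in binary, of which it is a root. On unweighted d-DNNF the algorithm of [10] gives explicit circuits, since the parameters it computes are square roots of rationals of polynomial bit length.

**Theorem 4.** *Suppose that a polynomial-time algorithm outputs explicit circuits exactly preparing either*

*(a) $U(D)$ for every satisfiable DNF formula $D$, or*

*(b) $A(D)$ for every DNNF $D$ with unit weights in which only the output gate is nondeterministic.*

*Then $\mathsf P^{\#\mathsf P}\subseteq\mathsf{BPP}^{\mathrm{Factoring}}\subseteq\mathsf{BQP}$, and the polynomial hierarchy collapses.*

For the inputs of Theorems 1, 2 and 4, the norm is the only obstacle.

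**Proposition 5.**

*(a) Let $D$ be a sum of two weighted d-DNNFs with positive weights. Given $\|D\|$, an exact circuit for $A(D)$ can be described in time $O(|D|)$. Without $\|D\|$, a circuit with error $\varepsilon\le 1/2$ can be described in time $O(|D|\log(1/\varepsilon))$.*

*(b) Given a satisfiable DNF $D$ and its number of models, an explicit exact circuit for $U(D)$ can be described in polynomial time.*

The inner product of two OBDDs with a common order is computable in quadratic time by the product construction. So quadratic time is attainable in Theorem 2(b).

## 4. Proof overview

The probability that a quantum circuit outputs a given string is a polynomial in its gate entries and their conjugates. For $A(D)$ this probability must equal $D(x)^2/\|D\|^2$, a rational function of the weights with a pole. A polynomial in quantities without a pole has no pole, so some gate entry has one.

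Products, quotients and square roots of finite nonzero quantities are finite and nonzero. The pole must therefore originate in an addition or subtraction whose result vanishes where $\|D\|^2$ does.

**Example 6.** Let $f=\theta_0\bar x+\theta_1x$ and $g=\bar x$. Outcome 1 has probability $\theta_1^2/((\theta_0+t)^2+\theta_1^2)$. The poles lie at $t=-\theta_0\pm i\theta_1$, which are not legal inputs. We will fix one computation path on legal inputs and continue it algebraically to such points.

The vanishing value may have a zero of exponential multiplicity, so we work with its level sets. Their normal directions give Theorem 1, and Newton iteration on them gives Theorem 2. Theorem 4 uses the same idea with a prime number in place of the pole. Theorem 3 counts linearly independent products of amplitudes.

## 5. Locating the norm

Throughout Sections 5 to 7, the weights of the OBDDs $f,g$ are positive constants or indeterminates $\theta=(\theta_1,\dots,\theta_K)$. We assume that the vectors $f,g$ are linearly independent over $\mathbb R(\theta)$. Put $s=|f|+|g|$ and
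$$W=\sum_xf(x)^2,\qquad E=\sum_xf(x)g(x),\qquad C=\sum_xg(x)^2 .$$
For real weights, $\|f+tg\|^2$ is the value of the polynomial $N=W+2Et+Ct^2$. Define
$$\Phi(\theta,t)=-\frac{W+Ct^2}{2t}.$$
By Section 2.1, $\Phi$ costs $O(s)$ operations. Wherever $N=0$ and $t\neq0$, we have $\Phi=E$.

A *regular program* at a point of $\mathbb C^{K+1}$ is a sequence of holomorphic germs at that point. Each germ is a sum, difference, product, quotient or square root of inputs, constants and earlier germs. Divisors and radicands must be nonzero at the point.

**Lemma 7.** *Suppose that a computation tree of depth $T$ outputs an exact circuit for $A(f+tg)$ for all positive $(\theta,t)$. Then there exist $\theta^0\in\mathbb C^K$ and a holomorphic germ $\varphi$ at $\theta^0$ such that:*

1. *$\varphi(\theta^0)\ne0$ and $N(\theta,\varphi(\theta))=0$;*
2. *a regular program of length at most $T$ at $(\theta^0,\varphi(\theta^0))$ computes*
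$$u=(t-\varphi(\theta))^e\,v(\theta,t),$$
*where $e\ge1$ is an integer and $v$ is holomorphic and nonzero at that point.*

*Proof.* **Fixing a path.** The finitely many paths partition the inputs into semialgebraic sets, so one path is followed on an open ball. Shrinking the ball once per operation, we may assume that each computed value is real analytic, and either identically zero or nowhere zero. Treat the former as the constant 0. The remaining values generate a finite extension $\mathbb F$ of $\mathbb C(\theta,t)$, inside the field of meromorphic germs at the center of the ball.

**Finding a pole.** Let $\mathbb K$ be an algebraic closure of $\mathbb C(\theta)$, and let $\varphi\in\mathbb K$ be a root of $N$ as a polynomial in $t$. It exists because $C\ne0$, and it is nonzero because $W\ne0$.

The substitution $t=\varphi+y$ embeds $\mathbb C(\theta,t)$ in the field of Puiseux series in $y$ over $\mathbb K$. That field is algebraically closed, so the embedding extends to $\mathbb F$. Every nonzero computed value now has an order in $y$.

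By linear independence, some $x$ satisfies $f(x)+\varphi g(x)\ne0$. The probability of outcome $x$ is
$$\frac{(f(x)+tg(x))^2}{N},$$
which has negative order. It is also a polynomial in the real and imaginary parts of the gate entries. Hence some computed value has negative order.

**The first cancellation.** Let $u$ be the first nonzero computed value whose order is not 0. Inputs and nonzero constants have order 0, and products, quotients and square roots preserve this. So $u$ is a sum or difference, and its order $e$ is positive.

A square root of a unit of $\mathbb K[[y]]$ is again such a unit. Thus all earlier nonzero values are units of $\mathbb K[[y]]$. It follows that $u\in\mathbb K[[y]]$ and that $e$ is an integer.

**Returning to functions.** Let $\mathbb K_0$ be the finite extension of $\mathbb C(\theta)$ generated by $\varphi$ and the constant terms of the nonzero values before $u$. By induction, it contains every coefficient of these values and of $u$.

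By the primitive element theorem and the implicit function theorem, $\mathbb K_0$ embeds over $\mathbb C(\theta)$ in the meromorphic functions on some ball in $\mathbb C^K$. Choose $\theta^0$ in this ball so that $\varphi$, those constant terms, and the coefficient of $y^e$ in $u$ are all holomorphic and nonzero at $\theta^0$.

Run the computation up to $u$ on germs at $(\theta^0,\varphi(\theta^0))$. At each square root, choose the branch whose restriction to $t=\varphi(\theta)$ is the prescribed constant term. By induction, the Taylor expansion of each germ in $y=t-\varphi(\theta)$ is the corresponding formal series. The program is therefore regular, and $u$ has the stated form. ∎

In the next two sections we write
$$\psi=(t-\varphi(\theta))\,v^{1/e}$$
for a holomorphic branch of the root. Then $u=\psi^e$. On a small polydisc $\Delta$ around the point, $\partial_t\psi\ne0$, $t\ne0$, and $\psi$ vanishes exactly where $t=\varphi(\theta)$.

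## 6. The superlinear bound

**Lemma 8.** *Under the hypothesis of Lemma 7, the graph of $\nabla E$ has degree at most $2^{O(T+s)}$.*

*Proof.* For $1\le j\le K$, define a holomorphic function on $\Delta$ by
$$R_j=\partial_j\Phi-\partial_t\Phi\cdot\frac{\partial_j\psi}{\partial_t\psi}.$$
Differentiating $\psi(\theta,\varphi(\theta))=0$ and $\Phi(\theta,\varphi(\theta))=E(\theta)$ gives
$$R(\theta,\varphi(\theta))=\nabla E(\theta).\tag{1}$$
Let $\Gamma$ be the Zariski closure of the graph of $R$ over $\Delta$. It is irreducible because $R$ is holomorphic and $\Delta$ is connected.

We first bound $\deg\Gamma$. Take a small ball $\Delta'\subseteq\Delta$ on which $\psi\ne0$. There $\partial_tu\ne0$ and $\partial_j\psi/\partial_t\psi=\partial_ju/\partial_tu$.

Reverse-mode differentiation [2] computes all first derivatives of $u$ and $\Phi$ with a constant factor of overhead. This also applies to square roots: the local derivative of $\sqrt h$ is $1/(2\sqrt h)$, and $\sqrt h$ is available and nonzero. So on $\Delta'$ a regular program of length $L=O(T+s)$ computes $R$.

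Introduce a variable and an equation of degree at most 2 for each step of this program. A quotient has equation $y_iy_k=y_j$, and a square root has equation $y_i^2=y_j$. The solution set has degree at most $2^L$.

Along the graph of the computed values, the Jacobian in the step variables is triangular with nonzero diagonal. The solution set therefore coincides locally with that graph, whose closure is an irreducible component of dimension $K+1$. Project this component to the coordinates $(\theta,t,R)$. By the identity theorem, the closure of the image is $\Gamma$. Thus $\dim\Gamma=K+1$ and $\deg\Gamma\le2^L$.

Now let $G$ be the Zariski closure of $\{(\theta,\varphi(\theta),\nabla E(\theta))\}$, for $\theta$ near $\theta^0$. It is irreducible of dimension at least $K$. By (1), it lies in $\Gamma\cap\{N=0\}$. This intersection has dimension at most $K$, since $N$ does not vanish identically on $\Gamma$. So $G$ is one of its components, and
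$$\deg G\le2^L\deg N=2^{O(T+s)}.$$
Dropping the coordinate $t$ maps $G$ onto a dense subset of the graph of $\nabla E$. ∎

*Proof of Theorem 1.* Let $m$ be a power of two. The Boolean variables encode $b,j\in\{1,\dots,m\}$ and $x\in\{0,1\}^m$, in this order. With indeterminates $z_{bj}$ and $a_{bi}$, put
$$f(b,j,x)=z_{bj}\prod_{i=1}^m(\bar x_i+a_{bi}x_i),\qquad g(b,j,x)=[\,x_1+\dots+x_m=j\,].$$
An OBDD for $f$ is a decision tree on $(b,j)$ followed by one chain of length $m$ for each $b$. An OBDD for $g$ reads $j$ and then counts down. Hence $s=\Theta(m^2)$. The vectors are independent, since $g\neq0$ vanishes at $x=0$ and $f$ does not.

Writing $e_j$ for the elementary symmetric polynomials,
$$E=\sum_{b,j}z_{bj}\,e_j(a_{b1},\dots,a_{bm}).$$
Intersect the graph of $\nabla E$ with the affine subspace on which, for all $b,j$, we have $z_{bj}=0$ and the coordinate holding $\partial E/\partial z_{bj}$ equals $e_j(1,\dots,m)$. These conditions say that each row of $(a_{bi})$ is a permutation of $(1,\dots,m)$. So the intersection has exactly $(m!)^m$ points.

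Bézout's inequality and Lemma 8 give $(m!)^m\le2^{O(T+s)}$. Therefore $T=\Omega(m^2\log m)=\Omega(s\log s)$. ∎

## 7. Reductions from the permanent

**Lemma 9.** *Under the hypothesis of Lemma 7, if $E$ has degree $d\ge1$, then $\underline L(E)=O(d^3(T+s))$.*

*Proof.* For small $\varepsilon$, define $\varphi_\varepsilon$ near $\theta^0$ by $\psi(\theta,\varphi_\varepsilon(\theta))=\varepsilon$. By the implicit function theorem it is holomorphic in $(\theta,\varepsilon)$, and $\varphi_0=\varphi$.

Fix a small $\varepsilon\ne0$ and put $t_\varepsilon=\varphi_\varepsilon(\theta^0)$. The program for $u$ is regular at $(\theta^0,t_\varepsilon)$. We have $u(\theta,\varphi_\varepsilon)=\varepsilon^e$, and
$$c=\partial_tu(\theta^0,t_\varepsilon)=e\,\varepsilon^{e-1}\,\partial_t\psi(\theta^0,t_\varepsilon)\ne0 .$$
Work in the ring of power series in $\theta-\theta^0$, with maximal ideal $\mathfrak m$, and iterate
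$$\tau_0=t_\varepsilon,\qquad\tau_{i+1}=\tau_i-\frac{u(\theta,\tau_i)-\varepsilon^e}{c}.$$
If $\tau_i-\varphi_\varepsilon\in\mathfrak m^{i+1}$, Taylor's formula gives
$$u(\theta,\tau_i)-\varepsilon^e\equiv c\,(\tau_i-\varphi_\varepsilon)\pmod{\mathfrak m^{i+2}}.$$
By induction, $\tau_d\equiv\varphi_\varepsilon\pmod{\mathfrak m^{d+1}}$.

Represent every series by its homogeneous parts of degree at most $d$. Each operation then costs $O(d^2)$ division-free gates. This includes quotients and square roots, whose recurrences divide only by nonzero constants.

So $O(d^3(T+s))$ gates compute the Taylor polynomial of degree $d$ of $\Phi(\theta,\varphi_\varepsilon(\theta))$. As $\varepsilon\to0$, it converges to that of $\Phi(\theta,\varphi(\theta))$, which is $E$. ∎

*Proof of Theorem 2.* (a) Arrange $k^2$ Boolean variables in a matrix. Let $f$ accept the matrices with exactly one 1 in each row, with a factor $\theta_{ij}$ for a 1 in position $(i,j)$. Let $g$ be the indicator of the matrices with exactly one 1 in each column.

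These are OBDDs of size $O(k^2)$, in row order and column order respectively. For $k\ge2$ their supports differ, so they are independent. The supports meet in the permutation matrices, so $E=\mathrm{per}_k(\theta)$. Lemma 9 gives $\underline L(\mathrm{per}_k)=O(k^3(T+k^2))$.

(b) We may assume that $k$ is even. The variables encode $I\subseteq\{1,\dots,k/2\}$, then $J\subseteq\{k/2+1,\dots,k\}$, then $x\in\{0,1\}^k$. With indeterminates $\alpha_I,\beta_J,a_{Ii},b_{Ji}$, put
$$f(I,J,x)=\alpha_I\prod_i(a_{Ii}\bar x_i+x_i),\qquad g(I,J,x)=\beta_J\prod_i(\bar x_i+b_{Ji}x_i).$$
These are independent OBDDs with a common order and size $s=O(k2^{k/2})$. Their inner product is
$$E=\sum_{I,J}\alpha_I\beta_J\prod_i(a_{Ii}+b_{Ji}).$$
It has degree $k+2$, so Lemma 9 gives $\underline L(E)\le s^{2-\gamma}\,\mathrm{poly}(k)$. Now substitute
$$\alpha_I=(-1)^{|I|},\quad\beta_J=(-1)^{|J|},\quad a_{Ii}=\sum_{j\in I}X_{ij},\quad b_{Ji}=\sum_{j\in J}X_{ij}.$$
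This costs $O(ks)$ gates and turns $E$ into Ryser's formula for $\mathrm{per}_k(X)$. ∎

## 8. Adding probabilities

We use a standard fact of Kummer theory. Let $p_1,\dots,p_M$ be positive elements of a subfield of $\mathbb R$, with no nonempty subproduct a square in that field. Then the $2^M$ numbers $\prod_{i\in I}\sqrt{p_i}$ are linearly independent over it.

*Proof of Theorem 3.* If the weights are algebraically independent, the $M=2^n-1$ nonzero values of $D$ are pairwise non-associate primes of $\mathbb Q[\theta]$. If $\theta_i=2^{i-1}$, the values of $D$ include all $M=\Omega(2^n/n)$ primes below $2^n$. In both cases we obtain $M$ values to which the fact applies.

Suppose that a circuit $V$ with $S$ gates prepares $P(D)$, possibly after postselection. Then some basis state $z$ of the ancillas and some $\lambda\ne0$ satisfy
$$\langle x,z|V|0\rangle=\lambda\sqrt{D(x)}\qquad\text{for all }x.$$
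Each left side is an integer combination of products containing one entry from each gate.

Put $r=\lfloor M/2\rfloor$. A product of $r$ such amplitudes lies in the $\mathbb Q$-span of the monomials that have degree $r$ in the entries of every gate. There are at most $(r+1)^{16S}$ such monomials.

On the other hand, the products over the $r$-subsets of our $M$ values are linearly independent over $\mathbb Q$, since they share the factor $\lambda^r$. Hence
$$\frac{2^M}{M+1}\le\binom Mr\le(M+1)^{16S},$$
and $S=\Omega(M/\log M)$. ∎

The difficulty here lies in erasing the certificate. The state proportional to
$$\sum_i\sqrt{\theta_i}\;|i\rangle\otimes|+\rangle^{\otimes(i-1)}|1\rangle|+\rangle^{\otimes(n-i)},$$
with $i$ in unary, takes $O(n)$ gates. Its second register already has the measurement distribution of $P(D)$. For the weights in Theorem 3, every circuit converting it exactly into $P(D)$ is exponentially large.

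## 9. Explicit circuits

**Lemma 10.** *If an explicit circuit produces some outcome with probability $1/p$, where $p$ is prime, then $p$ divides the product $\Lambda$ of the leading coefficients of the supplied polynomials.*

*Proof.* For every gate entry $\alpha$, both $\Lambda\alpha$ and $\Lambda\bar\alpha$ are algebraic integers. The probability is an integer polynomial in the entries and their conjugates. So for some $r$, the rational number $\Lambda^r/p$ is an algebraic integer, and hence an integer. ∎

**Lemma 11.** *Under either hypothesis of Theorem 4, every $\#\mathsf P$ function has a randomized polynomial-time algorithm with a factoring oracle that outputs a list containing the function's value, except with exponentially small probability.*

*Proof.* For (a), it suffices to treat the number $N_0\le2^n$ of models of a DNF $\chi(x)$ on $n$ variables, by complementation and the parsimonious Cook–Levin reduction. Choose $j\in\{1,\dots,2^{n+1}\}$ uniformly and form
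$$D=(\bar z\wedge\bar w\wedge\chi(x))\ \vee\ (z\wedge[\,wx<j\,]),$$
where $wx$ is read as a binary number. This can be written as a DNF of polynomial size, and it has $N_0+j$ models. In $U(D)$ each model has probability $1/(N_0+j)$.

The possible values of $N_0+j$ include all integers in $(2^n,2^{n+1}]$. So $N_0+j$ is prime with probability $\Omega(1/n)$. Run the preparation algorithm, factor $\Lambda$, and list $p-j$ for each prime factor $p$. By Lemma 10, polynomially many repetitions put $N_0$ on the list with the required probability.

For (b), every $\#\mathsf P$ value can be recovered in polynomial time from the permanent of one efficiently computable $0/1$ matrix [21, 23]. We may assume that this matrix $X$ has order $k\ge4$ and no zero row. Take $f,g$ from the proof of Theorem 2(a) with $\theta=X$, omitting zero summands. Choose $j\in\{1,\dots,2^{k^2}\}$ uniformly and put
$$D=(\bar zf+z[\,x<j\,])+\bar zg .$$
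All weights are 1, and only the output gate is nondeterministic. We have $\|D\|^2=N_0+j$, where
$$N_0=\|f\|^2+2\,\mathrm{per}(X)+k^k\le4k^k\le2^{k^2-1}.$$
The outcome $z=1$, $x=0$ has probability $1/(N_0+j)$. The argument for (a) gives a list containing $N_0$, and $N_0$ determines $\mathrm{per}(X)$. ∎

*Proof of Theorem 4.* It remains to identify the correct entry of a list. Let $\chi$ be a 3-CNF on $n$ variables. Its usual arithmetization is an efficiently evaluable integer polynomial $F$, of degree $d=O(|\chi|)$, that agrees with $\chi$ on $\{0,1\}^n$.

We choose integers $a_1,\dots,a_n$ in turn. Given the earlier ones, let
$$h_i(Y)=\sum_{x\in\{0,1\}^{n-i}}F(a_1,\dots,a_{i-1},Y,x).$$
After adding a known offset to each summand, the values $h_i(0),\dots,h_i(d)$ can be packed as the digits of one $\#\mathsf P$ value. Lemma 11 and interpolation give a list of $\ell$ polynomials of degree at most $d$ that contains $h_i$.

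Choose $a_i\in\{0,\dots,d\ell^2\}$ at which distinct candidates take distinct values. If the earlier choices have at most $|\chi|$ bits, then $\ell$ is bounded by a fixed polynomial in $|\chi|$, so $a_i$ has $O(\log|\chi|)$ bits. Thus all queries have polynomial size.

Now work backwards. The value $h_n(a_n)=F(a_1,\dots,a_n)$ identifies $h_n$, and $h_i(a_i)=h_{i+1}(0)+h_{i+1}(1)$ identifies $h_i$. Finally, $\chi$ has $h_1(0)+h_1(1)$ models.

Hence $\mathsf P^{\#\mathsf P}\subseteq\mathsf{BPP}^{\mathrm{Factoring}}$. This class lies in $\mathsf{BQP}$ by Shor's algorithm. It also lies in $\mathsf{BPP}^{\mathsf{NP}}$, so Toda's theorem gives the collapse. ∎

## 10. Related work

### 10.1. State preparation

The closest work is [10], which extends the construction of Tanaka, Yamasaki and Murao for weighted FBDD [20]. Both give upper bounds for deterministic representations.

Vinkhuijzen, Coopmans and Laarman [22] show that the sum of two small decision diagrams can need an exponentially large one. That rules out preparing a sum by recompiling it into such a diagram. Theorems 1 and 2 apply to every algorithm in the machine model, whatever circuits it uses.

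Aaronson [1, Theorem 6] gives polynomial-size circuits for tree states in which the summands of every sum are orthogonal. The instances in Theorem 2(a) are tree states in which only the top sum is not orthogonal. They have small circuits by Proposition 5, so our result concerns finding those circuits. It does not decide whether all tree states have small circuits.

Jia and Wolf [13] construct explicit states of exponential exact complexity using transcendence degree. The amplitudes in Theorem 3 have transcendence degree at most $n$, and are algebraic in the second case. That state can be approximated with $\mathrm{poly}(n,\log(1/\varepsilon))$ gates by the method of Grover and Rudolph [9].

### 10.2. Sampling and counting

Sampling is often easier than exact counting. Models of a DNF can be generated exactly uniformly if the generator may report failure [12, 14], and models of a DNNF can be generated almost uniformly [17]. Theorems 2 and 4 show that the hardness of counting returns when both error and failure are excluded. Their proofs use only the measurement distribution of the circuit.

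### 10.3. Sources of the techniques

Lemma 8 adapts Strassen's degree method, in the form given by Baur and Strassen [2], with square roots treated as in Ben-Or [3]. Lower bounds for computations that vanish on a hypersurface were developed by Lickteig [15]. The perturbed Newton iteration in Lemma 9 is due to Bürgisser [5]; see [6] for background.

The dimension count in Section 8 is that of Shoup and Smolensky [19]. The list pruning in Section 9 follows Cai and Hemachandra [7] and the sum-check protocol [16].

The new step is the passage from an exact quantum circuit to its normalizing constant, in Lemmas 7 and 10.

## Appendix A. Upper bounds

We use exact amplitude amplification [4]: if a circuit succeeds with amplitude $\sin(\pi/(4r+2))$, then $r$ rounds make it succeed with certainty. A larger amplitude, if known, can be lowered to this value by rotating one extra qubit.

*Proof of Proposition 5.* (a) Write $D=f+g$ and compute $\alpha=\|f\|$ and $\beta=\|g\|$. Rotate a control qubit to a state proportional to $\sqrt\alpha\,|0\rangle+\sqrt\beta\,|1\rangle$. Depending on the control, prepare $A(f)$ or $A(g)$ by [10], and then undo the rotation.

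The branch with control 0 is $D/(\alpha+\beta)$. Its norm is at least $1/\sqrt2$, because $\langle f,g\rangle\ge0$. Given $\|D\|$, lower this amplitude to $1/2$ and apply one round of amplification. All of this takes $O(|D|)$ gates and operations.

Without $\|D\|$, use Grover's fixed-point recursion [8]. Each level cubes the failure probability, using three calls to the previous level and two selective phase shifts. After $r$ levels the size is $O(3^r|D|)$ and the failure probability is at most $2^{-3^r}$.

(b) We run the Karp–Luby sampler [14] coherently. Let $D$ have $m$ satisfiable terms and $N$ models, and let $Z\le mN$ count the pairs $(j,x)$ in which $x$ satisfies term $j$. These pairs have a d-DNNF of polynomial size, so [10] prepares their uniform superposition.

XOR the index of the first term satisfied by $x$ into the register holding $j$. The branch in which that register is zero is $\sqrt{N/Z}\;U(D)$. This amplitude is known and at least $m^{-1/2}$, so exact amplification takes $r=O(\sqrt m)$ rounds.

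The extra rotation has cosine $\sqrt{Z/N}\,\sin(\pi/(4r+2))$. Integer polynomials for its entries are computable in polynomial time from Chebyshev polynomials by taking resultants. The circuit is therefore explicit. ∎
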